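# The critical degree of singularity-agnostic incomplete U-statistics for polynomial constraints in Gaussian covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial constraints on a covariance matrix have been used to test models since Spearman's tetrads. Leung and Sturma (2024) studied an incomplete U-statistic for a constraint of degree $m$, based on $n$ Gaussian observations and Bernoulli sampling with a budget $n\le N\le mn$. They showed that, standardized by its true limiting variance, it is normal up to an error $C(m)n^{-1/2}$ times logarithmic factors, however close the hypothesis is to a singularity. The growth of $C(m)$ was left unspecified.

We determine how far this result can be improved, in the worst case over all dimensions, constraints and null covariance matrices. For large $m$, the best constant in a bound without logarithms is $\Lambda^m$ up to a factor of order $\sqrt m$, where $\Lambda\approx3.33$. For $2\le m<n/2$ and arbitrary budgets, the worst-case error tends to zero if and only if $(\log N-\kappa m)/\sqrt m\to\infty$ and $m\sqrt N/n\to0$, where $\kappa\approx1.909$ is explicit. Both constants come from a sharp Khintchine-type inequality: for $2<q\le4$, the ratio of the $L_q$ and $L_2$ norms of a Gaussian quadratic form plus a constant is largest for a shifted $\chi_1^2$ variable.

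## 1. Introduction

### 1.1. Background

Let $X_1,\dots,X_n$ be independent $\mathcal N_p(0,\Theta)$ vectors with $\Theta$ positive definite, and let $f$ be a real polynomial of degree $m\ge2$ in the entries of $\Theta$. Hypotheses of the form
$$H:\ f(\Theta)=0\tag{1.1}$$
arise in factor analysis and graphical modeling. The classical example is the tetrad, of degree two (Spearman, 1927), and the degrees rise with the number of latent factors (Drton et al., 2007).

When $\nabla f(\Theta)$ is zero or small, the Wald statistic can be far from normal. Sturma et al. (2022) proposed instead an incomplete U-statistic $U'_{n,N}$, which averages about $N$ randomly chosen evaluations of an unbiased kernel $h$. With $\sigma^2$ its limiting variance (Section 2.1), its worst-case error is
$$D=D(n,N,m)=\sup_{p,f,\Theta}\ \sup_{z\in\mathbb R}\left|P\left(\frac{\sqrt n\,U'_{n,N}}{\sigma}\le z\right)-\Phi(z)\right|.\tag{1.2}$$
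The outer supremum is over all $p$, all $f$ of degree $m$ and all positive definite $\Theta$ satisfying $H$. Leung and Sturma (2024, Theorem 3.1) proved the Berry–Esseen (B-E) bound
$$D\le\frac{C(m)\{\log(2n^m+1)\}^{3m}}{\sqrt n}\qquad\text{for }n\le N\le mn,\quad 2m+1<n.\tag{1.3}$$
The degree is thus the only feature of $H$ that can still slow the convergence. Its effect is not quantified by (1.3), whose logarithmic factor alone restricts it to $m=O(\log n/\log\log n)$.

For general kernels of growing order, B-E bounds are given by Song et al. (2019), Peng et al. (2022) and Leung (2024). The last needs only third moments, and Nikoo et al. (2026) refine it for small budgets. These results take moments or tails of the kernel as input, so they do not tell us how large (1.2) is. Huang et al. (2024) give upper and lower bounds at degrees $o(\log n)$ for a different problem, the comparison of a polynomial in general data with a polynomial in Gaussian data.

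For sums of independent copies of one random product, a transition from normal to stable limits is known (Bovier et al., 2002; Ben Arous et al., 2005; Cranston and Molchanov, 2005). Our lower bounds use that mechanism. The main difficulty is to find the worst kernel, over all dimensions and all polynomials.

### 1.2. New contributions

For $2\le m<n/2$, we

1. bound $D$ from above for every budget, and match the bound up to a factor of order $\sqrt m$ when $N\le mn$ and $m$ exceeds an absolute constant (Theorem 3.1);
2. characterize the degrees and budgets for which $D\to0$ (Theorem 3.2).

With the budgets in (1.3), the critical degree is $\kappa^{-1}\log n\approx0.524\log n$. No choice of budget takes it beyond $(2/\kappa+o(1))\log n$.

Both results rest on the sharp form, for these kernels, of the hypercontractive inequality used by Leung and Sturma. It follows from Theorem 4.1, which identifies the extremal Gaussian quadratic form. The closest result we know is due to Murawski (2022), who showed that shifted exponentials maximize moment ratios among log-concave variables. Real Gaussian quadratic forms need not be log-concave, and our proof is different: it diagonalizes the second variation at a maximizer and counts its positive directions.

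### 1.3. Outline and notation

Section 2 recalls the statistic and introduces the extremal constraints. Section 3 states and proves the main results, Section 4 proves the sharp moment inequalities, and Section 5 discusses what remains open.

Throughout, $2\le m<n/2$ and $1\le N\le\binom nm$. The variable $Z$ is standard normal, $\mathcal X$ denotes the data, and $I(\cdot)$ is an indicator. The positive constants $C$, $c$ and $m_0$ are absolute unless stated otherwise, and may change between occurrences. We use the classical B-E theorem, Esseen's smoothing inequality and the limit theory of infinitely divisible laws as in Feller (1971).

## 2. Why does the degree matter for $H$?

### 2.1. The incomplete U-statistic

The kernel $h(x_1,\dots,x_m)$ of $f$ is the unique symmetric function that is affine in each $x_jx_j^T$ and has mean $f(\Theta)$ for every $\Theta$. For a symmetric kernel $k$, let $U_n[k]$ be the average of $k(X_{\mathbf i})$ over all $m$-subsets $\mathbf i$ of the sample.

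Let the $\varepsilon_{\mathbf i}$ be Bernoulli variables with success probability $\pi=N/\binom nm$, independent of each other and of $\mathcal X$. Then
$$U'_{n,N}=\frac1{\hat N}\sum_{\mathbf i}\varepsilon_{\mathbf i}h(X_{\mathbf i}),\qquad\hat N=\sum_{\mathbf i}\varepsilon_{\mathbf i},$$
with $U'_{n,N}=0$ if $\hat N=0$. Under $H$, put $g(x)=\mathbb Eh(x,X_2,\dots,X_m)$, $\sigma_g^2=\mathbb Eg^2$, $\sigma_h^2=\mathbb Eh^2$ and $\sigma^2=m^2\sigma_g^2+(n/N)\sigma_h^2$.

Since $h$ is a nonzero polynomial, $\sigma_h>0$. **We always rescale so that $\sigma_h=1$.** The statistic in (1.2) is then $T/s$, where
$$T=\sqrt N\,U'_{n,N},\qquad s^2=1+Nm^2\sigma_g^2/n.\tag{2.1}$$

### 2.2. A family of hard constraints

Take $p=1$, true variance $\theta=1$ and, for $a\le1$,
$$f_a(\theta)=(\theta-a)^m-(1-a)^m.$$
Its kernel is $\prod_j(x_j^2-a)-(1-a)^m$. Define
$$v(a)=3-2a+a^2,\qquad W_a=\frac{Z^2-a}{\sqrt{v(a)}},\qquad\mu=\mathbb EW_a,$$
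so that $\mathbb EW_a^2=1$. If $\Pi$ is a product of $m$ independent copies of $W_a$, the rescaled kernel satisfies
$$h=\frac{\Pi-\mu^m}{\sqrt{1-\mu^{2m}}},\qquad\sigma_g^2\le\mu^{2m-2},\qquad\mu^2\le\tfrac13\ \text{ for }a\in[0,1].\tag{2.2}$$

For $a=0$ we have $\mathbb E|T|\le\sqrt N\,\mathbb E|h|\le3\sqrt{N/3^m}$. As $s\ge1$, the statistic collapses to zero when the budget is small, and
$$D\ge\tfrac14\qquad\text{if }N\le2^m\text{ and }m\ge m_0.\tag{2.3}$$

To locate the breakdown precisely, let $\varphi_a(q)=\log\mathbb E|W_a|^q$, and let $P_{a,q}$ be the law with density $|\Pi|^q/\mathbb E|\Pi|^q$. Under this law,
$$V=\log|\Pi|-m\varphi_a'(q)$$
is a centered sum of $m$ i.i.d. variables with variance $\varphi_a''(q)>0$. For $(a,q)$ in a fixed compact subset of $(-\infty,1]\times[1,4]$, the B-E theorem therefore gives a constant $C_0$ such that, for all large $m$,
$$P_{a,q}(0\le V\le C_0)\ge\frac1{\sqrt m},\qquad\sup_xP_{a,q}(x\le V\le x+1)\le\frac{C_0}{\sqrt m}.\tag{2.4}$$

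The case $q=2$ shows that $\mathbb E\Pi^2$ comes mostly from values with $\log\Pi^2=m\mathcal E(a)+O(\sqrt m)$, where
$$\mathcal E(a)=2\varphi_a'(2)=\mathbb E[W_a^2\log W_a^2].$$
A budget much smaller than $e^{m\mathcal E(a)}$ will typically miss these values.

### 2.3. No kernel has larger moments

Define
$$\Lambda(q)=\max_{0\le a\le1}\mathbb E|W_a|^q,\qquad\kappa=\max_{0\le a\le1}\mathcal E(a),\qquad\gamma=\sqrt{6+2\sqrt6}.\tag{2.5}$$
Numerically, $\Lambda(3)\approx3.334$, $\kappa\approx1.909$ and $\gamma\approx3.301$. Appendix A gives a formula for $\kappa$ and for the point $a_*\approx0.450$ at which it is attained. The only numerical facts used in the proofs are
$$\log3<\mathcal E(0)\le\kappa<2.\tag{2.6}$$
Each $\varphi_a$ is convex with $\varphi_a(2)=0$, and $\varphi_a''(q)$ is bounded on $[0,1]\times[2,4]$. Hence
$$\tfrac12\kappa(q-2)\le\log\Lambda(q)\le\tfrac12\kappa(q-2)+C(q-2)^2,\qquad2\le q\le4.\tag{2.7}$$

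Let $\mathcal K_m$ be the space of functions of $(X_1,\dots,X_m)$ that are affine in each $X_jX_j^T$. They need not be symmetric or centered.

**Lemma 2.1** (Sharp hypercontractivity of the kernels). *Let $k\in\mathcal K_m$ with $\mathbb Ek^2=1$.*

1. *For $2\le q\le4$ and $1\le r\le m$, we have $\mathbb E\big[\mathbb E(k^2\mid X_1,\dots,X_r)^{q/2}\big]\le\Lambda(q)^r$. In particular, $\mathbb E|k|^q\le\Lambda(q)^m$.*
2. *$|\mathbb Ek^3|\le\gamma^m$.*

The lemma is proved in Section 4, and products $\Pi$ attain both bounds. For comparison, the general hypercontractive inequality for degree $2m$ (Janson, 1997, Chapter 5) gives $\mathbb E|k|^3\le8^m$.

## 3. A two-sided Berry–Esseen bound for $U'_{n,N}$

Put $\rho_q=\Lambda(q)^mN^{1-q/2}$ and
$$R=\min\left\{\min_{2\le q\le3}\rho_q,\ \ \frac{\gamma^m}{\sqrt N}+\min_{3\le q\le4}\rho_q\right\}.\tag{3.1}$$

**Theorem 3.1** (Worst-case error). *Let $2\le m<n/2$ and $1\le N\le\binom nm$.*

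1. *(Upper bound) $D\le C(R+m\sqrt N/n)$. If $N\le mn$, then $D\le CR$.*
2. *(Lower bound) If $N\le mn$ and $m\ge m_0$, then $D\ge cR/\sqrt m$.*

*In particular, let $C_*(m)$ be the smallest constant such that $D\le C_*(m)/\sqrt n$ for all $n>2m$ and $n\le N\le mn$. For $m\ge m_0$,*
$$c\,\frac{\Lambda(3)^m}{\sqrt m}\le C_*(m)\le C\,\Lambda(3)^m.\tag{3.2}$$

**Theorem 3.2** (Critical degree). *Let $m$ and $N$ depend on $n$, with $2\le m<n/2$ and $1\le N\le\binom nm$. Then $D\to0$ as $n\to\infty$ if and only if*
$$\frac{\log N-\kappa m}{\sqrt m}\to+\infty\qquad\text{and}\qquad\frac{m\sqrt N}{n}\to0.\tag{3.3}$$
*For $n\le N\le mn$, this is equivalent to $(\log n-\kappa m)/\sqrt m\to+\infty$.*

The breakdown is not an artifact of standardizing by $\sigma$. The following is proved in Appendix B.

**Proposition 3.3.** *Let $n\le N\le mn$ and $m/\log n\to\vartheta\in(1/\kappa,\infty)$. There is an $a<1$ such that, for the constraints $f_a$, no deterministic centering and scaling makes $U'_{n,N}$ converge in law to $\mathcal N(0,1)$.*

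We add three comments.

(a) The rate $R$ has three regimes. For fixed $m$ and large $N$, skewness dominates and $R\sim\gamma^m/\sqrt N$. For larger degrees, rare values of the kernel dominate, and the relevant moment order $q$ decreases towards $2$. Finally, $R=1$ once $\kappa m\ge\log N$.

(b) Third moments cannot locate the critical degree. For a suitable $f_a$, the Lyapunov ratio $\mathbb E|h|^3/\sqrt N$, which appears in Leung (2024), is of order $\Lambda(3)^m/\sqrt N$. It diverges once $m\ge0.42\log N$, whereas the first condition in (3.3) still holds at $m=0.52\log N$.

(c) Fix $n,N,m$. Any limit in probability of the statistics in (1.2) also has error at most $D$. Consequently, restricting (1.2) to homogeneous constraints does not change $D$: homogenize $f$ with the average variance of $l$ additional independent standard normal coordinates, and let $l\to\infty$.

We now prepare the proofs. By (2.6) and (2.7),
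$$\min(1,3^{m/2}/\sqrt N)\le R\le1.\tag{3.4}$$
Let
$$\eta=\frac{m\sqrt N}{n}+\frac m{\sqrt N}.$$
Then $m/\sqrt n\le\eta/2$ and $\pi\le N/\binom n2\le\eta^2$. If $N\le mn$, then $\eta\le2m^2/\sqrt N$.

Following Janson (1984) and Chen and Kato (2019), we separate the sampling noise
$$B_k=\frac1{\sqrt N}\sum_{\mathbf i}(\varepsilon_{\mathbf i}-\pi)k(X_{\mathbf i})$$
from the complete U-statistic:
$$S:=\frac{\hat N}{N}T=\sqrt N\,U_n[h]+B_h=L+\Delta+B_h,\qquad L=\frac{m\sqrt N}{n}\sum_{i=1}^ng(X_i).\tag{3.5}$$
Here $L$ has variance $s^2-1$. By Lemma 2.1 applied to $g$, either $L=0$ or its Lyapunov ratio is at most $C/\sqrt n$.

If $\zeta_r$ is the second moment of the $r$th canonical projection of $h$, then $\sum_r\binom mr\zeta_r=1$, and the variance formula of Hoeffding (1948) gives
$$\mathbb E\Delta^2=N\sum_{r\ge2}\binom mr^2\binom nr^{-1}\zeta_r\le\frac{Nm^2}{n^2}\le\eta^2.\tag{3.6}$$

**Lemma 3.4** (Conditional law of the sampling noise). *Assume $\eta\le1/2$. Let $k\in\mathcal K_m$ be symmetric with $\mathbb Ek^2=1$, and put $\xi=k/\sqrt N$.*

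1. *Every symmetric complex kernel $u$ with $|u|\le k^2$ satisfies $\mathbb E|U_n[u]-\mathbb Eu|^2\le C\eta^2$.*
2. *For every real $t$, we have $\mathbb E[e^{itB_k}\mid\mathcal X]=e^{\hat\Psi(t)}$, where*
$$\mathbb E|\hat\Psi(t)-\Psi(t)|\le Ct^2\eta,\qquad\Psi(t)=N\,\mathbb E[e^{it\xi}-1-it\xi].$$

*Proof.* Two independent uniform $m$-subsets share exactly $r$ indices with probability at most $(m^2/n)^r/r!$. By Lemma 2.1 with $q=4$, the corresponding covariance of $u$ is at most $\Lambda(4)^r$. The variance of $U_n[u]$ is thus at most $\exp(\Lambda(4)m^2/n)-1\le C\eta^2$.

For the second part, take
$$\hat\Psi(t)=\sum_{\mathbf i}\left\{\log\big(1+\pi(e^{it\xi_{\mathbf i}}-1)\big)-i\pi t\xi_{\mathbf i}\right\}.$$
Since $\pi\le1/4$ and $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$, this differs from $NU_n[e^{it\xi}-1-it\xi]$ by at most $\pi t^2U_n[k^2]$. Now apply the first part, using $N|e^{it\xi}-1-it\xi|\le t^2k^2/2$. ∎

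### 3.1. Proof of the upper bound

**Lemma 3.5** (B-E bound for $B_k$). *Under the assumptions of Lemma 3.4,*
$$\mathbb E\sup_y|P(B_k\le y\mid\mathcal X)-\Phi(y)|\le C(R+\eta).$$

*Proof.* We may assume $R\le1/2$. By Taylor's formula and Lemma 2.1, $|\Psi(t)+t^2/2|$ is at most $|t|^q\rho_q$ for $q\in[2,3]$. For $q\in[3,4]$, it is at most $|t|^3\gamma^m/\sqrt N+|t|^q\rho_q$. Hence
$$\mathbb E|\hat\Psi(t)+t^2/2|\le C(t^2+t^4)(R+\eta).\tag{3.7}$$

For $2<q\le4$, the level $K=(2\Lambda(q)^m)^{1/(q-2)}$ satisfies $\mathbb E[k^2I(|k|>K)]\le1/2$. We can choose $q$ so that $K\le C\sqrt N R$:

- If $R=\rho_q$ for some $q\in(2,3]$, then $K=\sqrt N(2R)^{1/(q-2)}\le2\sqrt NR$.
- Otherwise $R\ge\gamma^m/\sqrt N$. Since $e^{\kappa/2}<\gamma$, (2.7) provides an absolute $q>2$ with $\Lambda(q)^{1/(q-2)}\le\gamma$, and then $K\le C\gamma^m$.

By Lemma 3.4, $U_n[k^2I(|k|\le K)]\ge1/4$ outside an event of probability $C\eta^2$. When this holds, the identity $|1+\pi(e^{ix}-1)|^2=1-2\pi(1-\pi)(1-\cos x)$ gives $\operatorname{Re}\hat\Psi(t)\le-t^2/16$ for $|t|\le\sqrt N/K$. Esseen's smoothing inequality then bounds the conditional Kolmogorov distance by
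$$C\int_{\mathbb R}e^{-t^2/16}\,\frac{|\hat\Psi(t)+t^2/2|}{|t|}\,dt+\frac{CK}{\sqrt N}.$$
Take expectations and use (3.7). ∎

We claim that $D\le C(R+\eta)$, for which we may assume $\eta\le1/2$. Fix $x$, and put $\tau=\sqrt{1+x^2/N}$ and $k=(h-x/\sqrt N)/\tau$. This kernel satisfies the assumptions of Lemma 3.5. If $\hat N>0$, then
$$T\le x\iff L+\Delta+\tau B_k\le x.$$
Moreover, $P(\hat N=0)\le e^{-N}$. Therefore
$$P(T\le x)=\mathbb E\,\Phi\left(\frac{x-L-\Delta}{\tau}\right)+O(R+\eta).$$

Dropping $\Delta$ costs at most $\eta$ by (3.6). Replacing $L$ by a normal variable costs at most $C/\sqrt n$. With $y=x/s$, we obtain
$$P(T/s\le y)=\Phi\left(\frac y{\sqrt{1+y^2/N}}\right)+O(R+\eta).$$
The first term differs from $\Phi(y)$ by at most $C/N$. This follows from the mean value theorem for $|y|\le\sqrt N$, and from the normal tail bound otherwise. The claim is proved.

By (3.4), either $R=1$ or $m^2/\sqrt N\le CR$. Both assertions of Theorem 3.1(1) follow. ∎

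### 3.2. Proof of the lower bound

For independent sums, truncated moments characterize the rate in the central limit theorem (Hall, 1980). The next lemma carries the lower bound over to $U'_{n,N}$. Let $\omega(x)=\min(x^2,x^4/N)$.

**Lemma 3.6** (Reverse B-E bound). *Assume $\eta\le1/2$, and consider a null hypothesis with $s\le2$. Put $\delta=\mathbb E\omega(h)$ and $\delta'=N^{-1/2}\mathbb E[h^3I(h^2\le N)]$. Then*
$$D\ge c(\delta+|\delta'|)-C\eta.$$

*Proof.* Let $t\in[1/2,1]$. We have $\mathbb ES^2\le5$ and $\mathbb E(\hat N/N-1)^2\le1/N$. Splitting according to whether $\hat N\ge N/2$ gives $|\mathbb Ee^{itT}-\mathbb Ee^{itS}|\le C/\sqrt N$.

Both $\hat\Psi$ and $\Psi$ have nonpositive real parts. Thus (3.5), (3.6), Lemma 3.4 and Lyapunov's estimate for $\mathbb Ee^{itL}$ yield
$$\mathbb Ee^{itT}=e^{-s^2t^2/2}e^{A_1(t)+iA_2(t)}+O(\eta),$$
where, with $\xi=h/\sqrt N$,
$$A_1(t)=N\,\mathbb E[\cos t\xi-1+t^2\xi^2/2]\ge c\delta,$$
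$$A_2(t)=N\,\mathbb E[\sin t\xi-t\xi]=-t^3\delta'/6+O(\delta).$$

Fix a nonzero smooth function $\chi\ge0$ supported in $[1/2,1]$, and set
$$F(x)=\int e^{itx}\chi(t)e^{-iA_2(t)}\,dt.$$
Since $|A_2'|,|A_2''|\le1$ on $[0,1]$, two integrations by parts give $|F'(x)|\le C/(1+x^2)$. Hence $|\mathbb EF(T)-\mathbb EF(sZ)|\le CD$, which means that
$$\left|\int\chi(t)e^{-s^2t^2/2}\big(e^{A_1(t)}-e^{-iA_2(t)}\big)\,dt\right|\le C(D+\eta).$$
The real part of this integral is at least $c\delta$. Since $|\delta'|\le1$, its imaginary part has modulus at least $c|\delta'|-C\delta$. Together these prove the lemma. ∎

Now let $N\le mn$ and $m\ge m_0$. By (2.3) we may assume $N>2^m$. Then (3.4) gives
$$\eta\le2m^22^{-m/2}R.\tag{3.8}$$
For $f_a$ with $a\in[0,1]$, (2.2) gives $s^2\le1+m^33^{1-m}\le4$, so Lemma 3.6 applies. Since $|\Pi|\le|h|+1$ and $\omega(2x)\le16\omega(x)$,
$$\delta\ge\tfrac1{16}\mathbb E\omega(\Pi)-1/N.\tag{3.9}$$

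#### 3.2.1. The contribution of rare values

Let $\rho=\min_{2\le q\le4}\rho_q$, and let $q$ attain this minimum. If $q>2$, take for $a$ the maximizer in the definition of $\Lambda(q)$, which is unique by Theorem 4.1. If $q=2$, take $a=a_*$.

By Danskin's (1967) theorem, the right and left derivatives of $\max_a\varphi_a$ are the largest and smallest values of $\varphi_a'$ among the maximizers. Therefore
$$d=m\varphi_a'(q)-\tfrac12\log N$$
is the derivative of $\log\rho_q$ at its minimum, taken one-sidedly at an endpoint. So $d=0$ if $2<q<4$, $d\ge0$ if $q=2$, and $d\le0$ if $q=4$. In every case, $(2-q)d\ge0$ and $(4-q)d\ge0$.

Changing measure and using (2.4),
$$\mathbb E\omega(\Pi)=\rho\,\mathbb E_{a,q}\min\big(e^{(2-q)(V+d)},e^{(4-q)(V+d)}\big)\ge\rho\,\mathbb E_{a,q}e^{-2|V|}\ge\frac{c\rho}{\sqrt m}.$$
With (3.9) and Lemma 3.6, this gives
$$D\ge c\rho/\sqrt m-C\eta.\tag{3.10}$$

#### 3.2.2. The contribution of skewness

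Take $a=3-\sqrt6$, for which $\mathbb EW_a^3=\gamma$. Then $\mathbb Eh^3\ge\gamma^m-3\ge\gamma^m/2$. Lemma 2.1 gives
$$N^{-1/2}\,\mathbb E[|h|^3I(h^2>N)]\le\rho':=\min_{3\le q\le4}\rho_q.$$
Hence
$$D\ge c\left(\frac{\gamma^m}{2\sqrt N}-\rho'\right)-C\eta.\tag{3.11}$$

If $\rho$ is attained in $[2,3]$, then $R\le\rho$ and we use (3.10). Otherwise $\rho=\rho'$ and $R\le\rho+\gamma^m/\sqrt N$. In that case we use (3.10) if $\gamma^m/\sqrt N\le4\rho$, and (3.11) if not. Each case gives $D\ge cR/\sqrt m-C\eta$, and (3.8) absorbs the last term for large $m_0$. This proves Theorem 3.1(2).

#### 3.2.3. The best constant

The upper bound in (3.2) follows from $R\le\rho_3$. For the lower bound, take
$$N=n=\left\lceil\exp\{2m(\log\Lambda)'(3)\}\right\rceil\ge3^m.$$
Convexity of $\log\Lambda$ gives $\rho_q\ge\rho_3/\sqrt2$ for all $q\in[2,4]$. So $R\ge\Lambda(3)^m/\sqrt{2n}$, and part (2) applies. ∎

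### 3.3. Proof of Theorem 3.2

*Sufficiency.* With $q=2+m^{-1/2}$, (2.7) gives
$$\log R\le\log\rho_q\le C-\frac{\log N-\kappa m}{2\sqrt m}.$$
Thus (3.3) and Theorem 3.1(1) imply $D\to0$.

*Necessity of the second condition.* Suppose $D\to0$. Then $N\to\infty$, because otherwise the event $\hat N=0$ gives an atom that does not vanish.

By comment (c), we may use $(\theta-1)^2$ with a kernel of $m$ arguments, as the limit of $(\theta-1)^2+\epsilon(\theta-1)^m$ when $\epsilon\to0$. With $Y_j=(X_j^2-1)/\sqrt2$, its rescaled kernel is
$$h=\binom m2^{-1/2}\sum_{j<l\le m}Y_jY_l.$$
Here $s=1$ and $S=\lambda_nQ_n+B_h$, where
$$\lambda_n=\frac1n\sqrt{N\binom m2},\qquad Q_n=\frac2{n-1}\sum_{j<l\le n}Y_jY_l\ \longrightarrow_d\ Z^2-1.$$
Since $S\to_dZ$ and $\mathbb EB_h^2\le1$, the sequence $\lambda_n$ is bounded. In particular $m/n\to0$.

This kernel is a Gaussian polynomial of degree four, so $\mathbb Eh^4\le C$ and $\operatorname{var}U_n[h^2]\le Cm/n\to0$. By Chebyshev's inequality, $P(|B_h|\le2\mid\mathcal X)\ge1/2$ with probability tending to one. If $\lambda_n\to\lambda>0$ along a subsequence, it follows that
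$$1-\Phi(x)\ge\tfrac12P\big(\lambda(Z^2-1)>x+2\big)\qquad\text{for all }x.$$
This is false for large $x$. Hence $m\sqrt N/n\to0$.

*Necessity of the first condition.* Suppose in addition that $\log N\le\kappa m+K\sqrt m$ along a subsequence, for a fixed $K$. Along it $m\to\infty$, and (2.3) forces $N>2^m$ eventually, so $\eta\to0$. For $f_{a_*}$, the inequality $e^{\kappa/2}<3$ gives
$$s^2-1\le\frac{m\sqrt N}{n}\cdot m\sqrt N\,3^{1-m}\to0.$$
Moreover,
$$\mathbb E\omega(\Pi)\ge\mathbb E[\Pi^2I(\Pi^2\ge N)]\ge P_{a_*,2}(2V\ge K\sqrt m),$$
and the right side has a positive limit by the central limit theorem. Now (3.9) and Lemma 3.6 contradict $D\to0$.

Finally, let $n\le N\le mn$. Then $(\log N-\log n)/\sqrt m$ is bounded, and the first condition in (3.3) forces $m=O(\log n)$, which implies the second. ∎

## 4. Sharp moment inequalities for Gaussian quadratic forms

Let $\mathbf Z=(Z_1,\dots,Z_p)^T$ be standard normal, and let $\mathcal Q_p$ be the linear span of $1$ and the products $Z_iZ_j$.

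**Theorem 4.1** (Sharp Khintchine-type inequality). *Let $2<q\le4$. For every $p$ and every $W\in\mathcal Q_p$ with $\mathbb EW^2=1$,*
$$\mathbb E|W|^q\le\Lambda(q).$$
*The maximum defining $\Lambda(q)$ is attained at a unique $a\in[0,1]$. Equality holds exactly when $W=\pm\{(e^T\mathbf Z)^2-a\}/\sqrt{v(a)}$ for this $a$ and a unit vector $e$.*

We first deduce Lemma 2.1. Its first part uses the classical tensorization argument (Bonami, 1970). Its second uses the known multiplicativity of the norm of a tensor with nonnegative entries (see Zhu et al., 2010).

*Proof of Lemma 2.1.* After a linear change of variables, $\Theta$ is the identity and $\mathcal K_m=\mathcal Q_p^{\otimes m}$.

(1) We use induction on $m$, starting from Theorem 4.1. For $r<m$, expand $k$ in an orthonormal basis of the last $m-r$ factors. This gives
$$\mathbb E(k^2\mid X_1,\dots,X_r)=\sum_jk_j^2,\qquad k_j\in\mathcal K_r,\quad\sum_j\mathbb Ek_j^2=1.$$
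By the triangle inequality and the induction hypothesis, the $L_{q/2}$ norm of this sum is at most $\Lambda(q)^{2r/q}$. For $r=m$, apply Theorem 4.1 in the last argument, and then use the case $r=m-1$.

(2) Write $W\in\mathcal Q_p$ as $\mu+\sum_i\lambda_i(Z_i^2-1)$ after a rotation. Then
$$\mathbb EW^3=\mu^3+6\mu\sum_i\lambda_i^2+8\sum_i\lambda_i^3.$$
For fixed mean and variance, this is largest with a single positive coefficient. So the maximum over $\mathbb EW^2=1$ is
$$\max_{x\in\mathbb R}\frac{8+6x+x^3}{(2+x^2)^{3/2}}=\gamma,$$
attained at $x=\sqrt6-2$. A symmetric multilinear form on a real Hilbert space has the same norm as its restriction to the diagonal (Banach, 1938). Hence the form $\mathbb E[WW'W'']$ on $\mathcal Q_p$ has norm $\gamma$.

Let $(e_i)$ be the orthonormal basis consisting of $1$, the $(Z_u^2-1)/\sqrt2$ and the $Z_uZ_v$ with $u<v$. All the numbers $t_{ijl}=\mathbb E[e_ie_je_l]$ are nonnegative. Expanding $k,k',k''\in\mathcal K_m$ in the last argument, induction gives
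$$|\mathbb E[kk'k'']|\le\gamma^{m-1}\sum_{i,j,l}t_{ijl}\|k_i\|_2\|k_j'\|_2\|k_l''\|_2\le\gamma^m\|k\|_2\|k'\|_2\|k''\|_2.\qquad∎$$

The proof of Theorem 4.1 needs one fact about $\chi_1^2$, proved in Appendix C.

**Claim 4.2.** *For $\nu>0$, the function $G(x)=\mathbb E|Z^2-x|^\nu$ on $(0,\infty)$ is either strictly increasing, or strictly decreasing and then strictly increasing.*

*Proof of Theorem 4.1.* Let $W$ maximize $\mathbb E|W|^q$ on the unit sphere of $\mathcal Q_p$, with maximum $M$. After a rotation and a change of sign,
$$W=-b+\sum_i\lambda_iZ_i^2,\qquad\mu:=\mathbb EW\ge0.$$
Put $\nu=q-2$, and define
$$u(x)=|x|^\nu x-Mx,\qquad\mathcal B(Q,Q')=\mathbb E[QQ'u'(W)].$$
Differentiating along great circles gives
$$\mathbb E[u(W)Q]=0\ \text{ for all }Q\in\mathcal Q_p,\qquad\mathcal B(Q,Q)\le0\ \text{ if }\mathbb E[WQ]=0.\tag{4.1}$$
In particular, $\mathcal B$ is not positive definite on any two-dimensional subspace.

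*Step 1: diagonalizing $\mathcal B$.* Gaussian integration by parts gives
$$0=\mathbb E[(Z_i^2-1)u(W)]=2\lambda_i\,\mathcal B(1,Z_i^2).\tag{4.2}$$
Stationarity identities of this kind were used by Székely and Bakirov (2003) for tail probabilities. By rotation invariance, $(Z_i\partial_j-Z_j\partial_i)\{Z_iZ_ju(W)\}$ has mean zero. Therefore
$$0=\mathbb E[(Z_i^2-Z_j^2)u(W)]=2(\lambda_i-\lambda_j)\,\mathcal B(Z_i^2,Z_j^2).\tag{4.3}$$
Finally, $xu'(x)=(q-1)u(x)+\nu Mx$, so
$$\mathcal B(W,Q)=\nu M\,\mathbb E[WQ].\tag{4.4}$$

For each nonzero value $\lambda$ among the coefficients, let $J_\lambda=\{i:\lambda_i=\lambda\}$, and let $E_\lambda$ be the span of the $Z_i^2$ with $i\in J_\lambda$. By (4.2) and (4.3), these spaces and the constants are mutually $\mathcal B$-orthogonal. Invariance under rotations within $J_\lambda$ gives $\mathcal B(Z_i^2,Z_j^2)=\beta_\lambda\{1+2I(i=j)\}$ for $i,j\in J_\lambda$ and some number $\beta_\lambda$.

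Taking $Q=1$ and $Q=Z_i^2$ in (4.4), we find
$$-b\,\mathcal B(1,1)=\nu M\mu,\qquad\lambda\beta_\lambda(|J_\lambda|+2)=\nu M(\mu+2\lambda).\tag{4.5}$$
Thus $\mathcal B$ is positive definite on $E_\lambda$ if $\lambda\notin[-\mu/2,0]$, and negative semidefinite on $E_\lambda$ otherwise. It follows that at most one coefficient, counted with multiplicity, lies outside $[-\mu/2,0]$.

*Step 2: exactly one coefficient lies outside.* If none did, then
$$\mathbb EW^4=3-2\mu^4+16\sum_i\lambda_i^3(2\mu+3\lambda_i)\le3.$$
Jensen's inequality under the measure $W^2dP$ would give $M\le3^{\nu/2}$. This contradicts
$$M\ge\mathbb E|W_0|^q\ge e^{\nu\mathcal E(0)/2}>3^{\nu/2}.$$

Call the exceptional coefficient $\lambda_1$. Since $Z_1^2$ is a positive direction that is $\mathcal B$-orthogonal to $1$, we have $\mathcal B(1,1)\le0$.

If $\mu=0$, the other coefficients vanish, and $W=\pm(Z_1^2-1)/\sqrt2$. Assume from now on that $\mu>0$. Then $b>0$ by (4.5), and $\lambda_1=\mu+b-\sum_{i>1}\lambda_i>0$.

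*Step 3: the other coefficients vanish.* Write $W=\lambda_1Z_1^2-b-Y$, where $Y=\sum_{i>1}|\lambda_i|Z_i^2$. Suppose $Y$ is not identically zero, so that it has a density. Set
$$w(y)=\mathbb E\,u'(\lambda_1Z^2-b-y)=(q-1)\lambda_1^\nu\,G\Big(\frac{b+y}{\lambda_1}\Big)-M.$$
Steps 1 and 2 show that
$$\mathbb Ew(Y)\le0,\qquad\mathbb E[Yw(Y)]=0,\qquad\mathbb E[Y^2w(Y)]\le0.$$
By Claim 4.2, and since $w(y)\to\infty$, there are $0\le y_1\le y_2$ such that $(y-y_1)(y-y_2)w(y)>0$ for all but finitely many $y>0$. Taking expectations gives the contradiction
$$0<\mathbb E[Y^2w(Y)]+y_1y_2\,\mathbb Ew(Y)\le0.$$
So every maximizer is, up to sign and rotation, some $W_a$ with $0<a\le1$. In particular $M=\Lambda(q)$.

*Step 4: uniqueness.* Let $a\in(0,1)$ be any critical point of $a\mapsto\mathbb E|W_a|^q$. The first condition in (4.1) holds in $\mathcal Q_1$, with $W=W_a$ and $M=\mathbb E|W_a|^q$. Hence (4.4) and (4.5) hold too, and they give $\mathcal B(W,W)>0>\mathcal B(1,1)$.

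Let $Q$ be a unit vector of $\mathcal Q_1$ orthogonal to $W$. By (4.4), $\mathcal B$ is diagonal in the basis $(W,Q)$, so $\mathcal B(Q,Q)<0$. Every critical point in $(0,1)$ is therefore a strict local maximum. Two maximizers in $[0,1]$ would have a local minimum between them, which is impossible. ∎

## 5. Discussion

### 5.1. Constraints with more structure

Our lower bounds concern the worst constraint of each degree, and particular families can behave much better. For an $m\times m$ minor of $\Theta$, the kernel is proportional to $\det(A)\det(A')$. In canonical coordinates, $A$ and $A'$ are standard Gaussian matrices whose pairs of corresponding entries are independent, each with nonnegative correlation.

Let $F=\det(A)^2$, which has the law of a product of independent $\chi_1^2,\dots,\chi_m^2$ variables. The Hermite expansion of $F$ gives $\mathbb E[\det(A)^2\det(A')^2]\ge(\mathbb EF)^2$. By the Cauchy–Schwarz inequality, the rescaled kernel therefore satisfies
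$$\mathbb E|h|^3\le\frac{\mathbb EF^3}{(\mathbb EF)^3}=\prod_{j=1}^m\Big(1+\frac2j\Big)\Big(1+\frac4j\Big)\le Cm^6.$$
Repeating Section 3.1 with $\mathbb E|k|^3/\sqrt N$ in place of $R$, and with $K=2\mathbb E|k|^3$, bounds the error for a vanishing minor by $C(m^6/\sqrt N+m\sqrt N/n)$. It would be useful to know which other constraints from factor analysis have polynomial constants.

### 5.2. The remaining factor

We have not closed the gap of order $\sqrt m$ in Theorem 3.1. Nor have we found the limit of $D$ in the window $\log N=\kappa m+O(\sqrt m)$. Both questions appear to need a stability version of Theorem 4.1 that is uniform in $p$.

### 5.3. Studentization

All our results use deterministic normalizations. Proposition 3.3 does not cover the data-driven variance estimator of Sturma et al. (2022), and we do not know whether the Studentized statistic has the same critical degree.

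## Appendix A. The constant $\kappa$

For $a\ge0$, let $\ell(a)=\mathbb E\log|Z^2-a|=2\,\mathbb E\log|Z+\sqrt a|$. Then $\ell(0)=-\gamma_E-\log2$, where $\gamma_E$ is Euler's constant. The Hilbert transform of the normal density gives
$$\ell'(a)=\frac1{\sqrt a}\int_0^\infty e^{-t^2/2}\sin(t\sqrt a)\,dt=\sum_{j\ge0}\frac{(-a)^j}{(2j+1)!!}.$$
For $a>0$, the principal value of $\mathbb E(Z^2-a)^{-1}$ is $-\ell'(a)$. Gaussian integration by parts then yields
$$\mathbb E[Z^2\log|Z^2-a|]=\ell+2-2a\ell',$$
$$\mathbb E[Z^4\log|Z^2-a|]=3(\ell+2-2a\ell')+2(1+a)-2a^2\ell'.$$
Using also $2a\ell''+(1+a)\ell'=1$, we obtain
$$\mathcal E(a)=2\ell+\frac{4\{4-a-a(3-a)\ell'\}}{v}-\log v,\qquad\mathcal E'(a)=\frac8{v^2}\,(1-3a+2a^2\ell').$$
In particular, $\mathcal E(0)=16/3-2\gamma_E-\log12=1.69\ldots>\log3$.

On $(0,1]$ we have $0<\ell'<1$ and $\ell''<0$. So $1-3a+2a^2\ell'$ is strictly decreasing on $[0,1/2]$ and negative on $[1/2,1]$. The maximizer $a_*$ is therefore the unique root in $[0,1]$ of
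$$2a^2\ell'(a)=3a-1,$$
and
$$\kappa=2\ell(a_*)+\frac2{a_*}-\log(3-2a_*+a_*^2).$$
The alternating series gives $0.449<a_*<0.450$, and hence $\kappa<1.92$. This proves (2.6).

## Appendix B. Proof of Proposition 3.3

Constants in this appendix may depend on $\vartheta$. The function $\mathcal E$ is continuous and tends to $0$ as $a\to-\infty$. Let $a_0$ be the largest $a<a_*$ with $\mathcal E(a)=1/\vartheta$.

The function $J_a(q)=q\varphi_a'(q)-\varphi_a(q)$ is strictly increasing in $q>0$, and $J_a(2)=\mathcal E(a)$. For $a$ slightly above $a_0$, the equation $J_a(q)=1/\vartheta$ thus has a root $\bar q\in(1,2)$, and $\bar q\to2$ as $a\downarrow a_0$. For large $n$, define $q_n\to\bar q$, $b_n$ and $r_n$ by
$$e^{mJ_a(q_n)}=\frac N{\sqrt m},\qquad b_n=e^{m\varphi_a'(q_n)},\qquad r_n=\frac{\sqrt N}{b_n}.$$
Then $\log r_n/\log n\to\frac12-\vartheta\varphi_a'(\bar q)$. This limit tends to zero as $a\downarrow a_0$, while $\mu$ stays bounded away from $1$. We can therefore fix $a$ so that
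$$r_n^2\eta\to0,\qquad r_nm^2\mu^m\to0.$$

By (2.2) and (3.6), $r_n(L+\Delta)\to0$ in probability. Lemma 3.4 now gives
$$\mathbb Ee^{itr_nS}=\exp\int(e^{itx}-1-itx)\,\mathcal M_n(dx)+o(1),$$
where $\mathcal M_n$ is $N$ times the law of $h/b_n$. A change of measure and (2.4) give
$$N\,\mathbb E\min\Big(\frac{\Pi^2}{b_n^2},\frac{|\Pi|}{b_n}\Big)=\sqrt m\ \mathbb E_{a,q_n}\min\big(e^{(2-q_n)V},e^{(1-q_n)V}\big)\le C,$$
$$N\,P\big(1\le|\Pi|/b_n\le e^{C_0}\big)\ge e^{-2C_0}.$$
Since $r_n\mu^m\to0$, it follows that
$$\int\min(x^2,|x|)\,d\mathcal M_n\le C,\qquad\mathcal M_n\big(\tfrac12\le|x|\le2e^{C_0}\big)\ge c.$$

The first bound makes $r_nS$ tight. By the second, each subsequential limit is infinitely divisible with a nonzero Lévy measure, so it is neither degenerate nor normal. The sequence $r_nT$ has the same limits because $\hat N/N\to1$ in probability. The convergence of types theorem completes the proof. ∎

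## Appendix C. Proof of Claim 4.2

For $\nu>2$, apply the identity $\mathbb E[2Z^2\psi'(Z^2)+(1-Z^2)\psi(Z^2)]=0$ to $\psi(y)=\partial_y|y-x|^\nu$. Using $(y-x)\psi=\nu|y-x|^\nu$ and $(y-x)\psi'=(\nu-1)\psi$, we obtain
$$2xG''+(x+1-2\nu)G'=\nu G.\tag{C.1}$$
Test this equation against a smooth function with compact support in $(0,\infty)$, moving all derivatives onto the test function. Both sides are then analytic in $\nu$ on $\operatorname{Re}\nu>0$. So (C.1) holds in the sense of distributions for every $\nu>0$.

The leading coefficient of (C.1) does not vanish on $(0,\infty)$, so $G$ is a smooth solution there. At any critical point, $G''=\nu G/(2x)>0$. Hence $G$ has at most one critical point, which is a minimum. Since $G(x)\to\infty$ as $x\to\infty$, the claim follows. ∎
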